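\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\sech}{\operatorname{sech}}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for the Generalized Sparse Additive Model with Unknown Link Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized sparse additive model with unknown link function (GSAMUL) of Yuan et al. is trained by a single-loop bilevel algorithm. Its main theorem asserts an $\mathcal O(1/\sqrt T)$ bound on the squared validation gradient. However, the known proof is long, and it invokes a summability condition that is missing from the statement. We derive the bound from one Taylor expansion, with an explicit constant and under the hypotheses that the known proof uses. The extra condition holds automatically, for a degenerate reason, when the input weights of the link network are free parameters. For general links it cannot be removed: a one-neuron example refutes the statement as printed. We also show that the printed hypotheses alone give the rate up to the squared discrepancy between training and validation gradients, and we correct the companion theorem on the additive part.
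\end{abstract}

\section{Introduction}

Additive models with an unknown link describe a response through univariate functions only, without fixing the scale on which their effects add up. Horowitz and Mammen \cite{HM} obtained optimal estimation rates for such models, and Zhang and Lian \cite{ZL} studied a partially linear version with variable selection. Yuan, You, Chen, Zhang and Peng \cite{Yuan} introduced GSAMUL, which fits spline coefficients on a training set and a multilayer perceptron (MLP) link on a validation set. Their main result \cite[Theorem~1]{Yuan} is a stationarity rate for the link parameters. A companion result \cite[Theorem~2]{Yuan} concerns the spline coefficients.

In the optimization literature, such rates are usually obtained by telescoping a smoothness inequality, as in Ghadimi and Lan \cite{GL}. Davis and Drusvyatskiy \cite{DD} treated nonsmooth objectives by telescoping the Moreau envelope instead. Biased gradients were analyzed in \cite{AS,Hu}. The GSAMUL iteration comes from the reweighting methods of Shu et al. \cite{MW,CMW}. Recent analyses of related additive models use a smaller inner step size \cite{MAM} or one objective shared by both blocks \cite{PZX}, so they do not cover it. First-order bilevel schemes are also known to fail on other problems \cite{Bi,UFO}.

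The only proof for GSAMUL that we know is the one in \cite{Yuan}. It splits each iteration in two, introduces two noise variables, and expands the penalized inner step group by group. It then asserts that a weighted sum of validation gradients is bounded, which is neither assumed nor proved. We observe that the direction of the inner step is irrelevant to this argument. Only its length matters, so its expansion can be omitted altogether.

This paper makes three contributions:
\begin{itemize}
\item Proof: We prove the main theorem of \cite{Yuan}, with its summability condition made explicit, by one expansion and one sum (Theorem~\ref{T1}). The telescoping is the classical one of \cite{GL}. No convergence result is quoted.
\item Extension: Adapting the method of \cite{DD}, we correct the companion theorem and give a bound that needs no summability (Theorem~\ref{T2}). Theorem~\ref{T1} does not depend on this part.
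\item Sharpness: Two examples show that, for general links, both theorems of \cite{Yuan} are false as printed. Some qualification of each statement is therefore unavoidable.
\end{itemize}

\section{Generalized sparse additive model}

\subsection{Problem formulation}

The response is modeled as $Y=g(\sum_{j=1}^p f_j(X_j))+\varepsilon$. Each $f_j$ is expanded in $d$ basis functions, with coefficient vector $\alpha_j\in\mathbb R^d$, and the link has parameter $\theta$. If $\Psi_i\in\mathbb R^{pd}$ collects the basis values at the $i$-th input, the loss of that sample is
\[
L_i(\alpha,\theta)=\ell\big(y_i,g(\Psi_i^\top\alpha;\theta)\big).
\]
Let $F$ and $V$ be the averages of $L_i$ over the training and validation sets; $V$ is called $\mathcal L^{val}$ in \cite{Yuan}. The outer problem minimizes $V$ in $\theta$. The inner problem minimizes
\[
\mathcal L^{tr}(\alpha,\theta)=F(\alpha,\theta)+\lambda\Omega(\alpha),
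\qquad \Omega(\alpha)=\sum_{j=1}^p\|\alpha_j\|,
\]
in $\alpha$, where $\lambda\ge0$. All norms are Euclidean.

\subsection{Condition on the loss}

\begin{assumption}\label{A1}
As a function of $(\alpha,\theta)$, each $L_i$ is nonnegative, has an $L$-Lipschitz gradient with $L>0$, and satisfies $\|\nabla L_i\|\le\rho$.
\end{assumption}

\begin{remark}
This is the hypothesis of \cite{Yuan} in the sense in which it is used there. The constants $L$ and $\rho$ are applied to gradients in the parameters, and nonnegativity is used to discard the final loss value. Table~\ref{tab} compares the two proofs.
\end{remark}

\begin{table}[t]
\centering\footnotesize
\caption{Ingredients of the two proofs of the main theorem ($\surd$: used; $\times$: not used).}\label{tab}
\renewcommand\arraystretch{1.2}
\begin{tabular}{lcc}\hline
Ingredient & \cite{Yuan} & Here\\\hline
Separate expansions in $\alpha$ and $\theta$ & $\surd$ & $\times$\\
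Noise variables and variance bounds & $\surd$ & $\times$\\
Groupwise expansion of the inner step & $\surd$ & $\times$\\
Unbiased training batches & $\surd$ & $\times$\\
Step size at most $1/L$ & $\surd$ & $\times$\\
Boundedness of $S_T$ in \eqref{S} & $\surd$ & $\surd$\\\hline
\end{tabular}
\end{table}

\section{Optimization algorithm for GSAMUL}

Define $s(\alpha)\in\partial\Omega(\alpha)$ by $s_j=\alpha_j/\|\alpha_j\|$, with $s_j=0$ if $\alpha_j=0$. Fix $c>0$ and put $\eta=c/\sqrt T$. For $t=0,\dots,T-1$, the algorithm of \cite{Yuan} computes
\begin{align}
\bar\alpha^{t+1}&=\alpha^t-\eta\big[\nabla_\alpha F_{\Phi_t}(\alpha^t,\theta^t)+\lambda s(\alpha^t)\big],\label{u1}\\
\theta^{t+1}&=\theta^t-\eta\nabla_\theta V_{\Xi_t}(\bar\alpha^{t+1},\theta^t),\label{u2}\\
\alpha^{t+1}&=\alpha^t-\eta\big[\nabla_\alpha F_{\Phi'_t}(\alpha^t,\theta^{t+1})+\lambda s(\alpha^t)\big].\label{u3}
\end{align}
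The subscripts $\Phi_t,\Xi_t,\Phi'_t$ denote averages over uniformly drawn batches, independent of the earlier iterations and of the initial point. Full batches and $\Phi'_t=\Phi_t$ are allowed. The initial point has a fixed distribution of bounded support, such as the $U(0,1)$ entries of \cite{Yuan}, and we set $\bar\alpha^0=\alpha^0$. At the end, variable $j$ is selected if $\|\alpha_j\|$ reaches a threshold $v>0$.

\begin{remark}
In \cite{Yuan} both step sizes are $\min\{1/L,c/\sqrt T\}$ with $\sqrt T/c>L$, so both equal $\eta$. The steps are also required there to be square summable over all $t\ge1$. A positive constant sequence is not, so we read this as a condition on the unused steps $t>T$. As in the algorithm and proofs of \cite{Yuan}, $\nabla_\theta$ is a partial gradient and $\alpha$ is not renormalized.
\end{remark}

\section{Convergence analysis}

Let $\E_t$ denote expectation given the history before iteration $t$. Write $\Av[X_t]=\frac1T\sum_{t=0}^{T-1}\E X_t$, and put
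\begin{gather}
G=\rho+\lambda\sqrt p,\quad z_t=(\bar\alpha^t,\theta^t),\quad h_t=\nabla_\theta V(z_t),\nonumber\\
S_T=\eta\sum_{t=0}^{T-1}\E\|\nabla_\alpha V(z_t)\|.\label{S}
\end{gather}
The conclusion of \cite[Theorem~1]{Yuan}, with the minimum over $t$ that its proof specifies, is
\begin{equation}\label{goal}
\min_t\E\|h_t\|^2=\mathcal O(1/\sqrt T).
\end{equation}

\begin{theorem}\label{T1}
Under Assumption~\ref{A1}, for all $c>0$ and $T\ge1$,
\begin{equation}\label{main}
\Av\big[\|h_t\|^2\big]\le\frac{\E V(z_0)+8LG^2c^2+3GS_T}{c\sqrt T}.
\end{equation}
Hence \eqref{goal} holds, and accuracy $\epsilon$ is reached in $\mathcal O(1/\epsilon^2)$ steps, in each of the following cases:
\begin{enumerate}
\item[(i)] $\sup_T S_T<\infty$;
\item[(ii)] the input weights of the network are free parameters, that is, $\theta=(w,\theta')$ and $g(u;\theta)=\tilde g(uw;\theta')$.
\end{enumerate}
\end{theorem}

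\noindent\textbf{Proof.}
Since $\|s(\alpha)\|\le\sqrt p$, each of \eqref{u1}--\eqref{u3} moves its starting point by at most $G\eta$. By the triangle inequality,
\begin{equation}\label{move}
\|\bar\alpha^t-\alpha^t\|\le2G\eta,\qquad
\|\bar\alpha^{t+1}-\bar\alpha^t\|\le3G\eta,
\end{equation}
and so $\|z_{t+1}-z_t\|^2\le10G^2\eta^2$. Replacing $\bar\alpha^{t+1}$ by $\bar\alpha^t$ in \eqref{u2} changes the batch gradient by at most $3LG\eta$ and makes its conditional mean $h_t$. Thus
\begin{equation}\label{mean}
\big\|\E_t[\theta^{t+1}-\theta^t]+\eta h_t\big\|\le3LG\eta^2.
\end{equation}
Expand $V$ at $z_t$, and use \eqref{move}, \eqref{mean} and $\|h_t\|\le G$:
\begin{align*}
&\E_tV(z_{t+1})-V(z_t)\\
&\quad\le\big\langle\nabla V(z_t),\E_t[z_{t+1}-z_t]\big\rangle+5LG^2\eta^2\\
&\quad\le3G\eta\|\nabla_\alpha V(z_t)\|-\eta\|h_t\|^2+8LG^2\eta^2.
\end{align*}
Take expectations and sum over $t$. As $V\ge0$, $T\eta^2=c^2$ and $T\eta=c\sqrt T$, this gives \eqref{main} and case (i).

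In case (ii), $V(\alpha,w,\theta')=V(\alpha/k,kw,\theta')$ for every $k>0$. Differentiating in $\alpha$ gives $\|\nabla_\alpha V\|\le\rho/k$. Letting $k\to\infty$ yields $S_T=0$. $\blacksquare$

\begin{remark}
Case (i) asks no more than the proof in \cite{Yuan}. After summing over $t$, that proof asserts
\[
\sum_{t=1}^T\eta\sum_{j=1}^p\|\nabla_{\alpha_j}V(z_t)\|<\infty,
\]
and its last step needs this bound to be uniform in $T$. The expectation of this sum is at least $S_T-\eta\rho$. Indexing conventions do not affect the rate. Averaging over $1\le t\le T$ changes the left side of \eqref{main} by at most $\rho^2/T$. The gradient $\nabla_\theta V(\bar\alpha^{t+1},\theta^t)$, which also appears in \cite{Yuan}, is within $3LG\eta$ of $h_t$.
\end{remark}

\begin{remark}\label{local}
Case (ii) is the printed theorem for a fully trained MLP, with no added condition. It holds for a degenerate reason: a global gradient bound then forces the loss to be independent of $\alpha$. Rescaling arguments of this kind are familiar from \cite{Dinh}. For such networks it is more useful to impose Assumption~\ref{A1} only on a convex set containing the points $z_t$ and the evaluation points in \eqref{u1}--\eqref{u3}. The proof of \eqref{main} and of case (i) is then unchanged.
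\end{remark}

We turn to the additive part. The claim of \cite[Theorem~2]{Yuan} is the same rate for $\nabla_{\alpha_j}\mathcal L^{tr}$, for every $j$. Its proof uses another unstated condition, which amounts to the boundedness of
\[
S'_T=\eta\sum_{t=0}^{T-1}\E\|h_t\|.
\]
Even with this condition the claim fails for groups near zero (Example~B). It does hold for the selected variables. Put $\mathcal J_t=\{j:\|\alpha^t_j\|\ge v\}$ and
\begin{align*}
D_t^2&=\sum_{j\in\mathcal J_t}\|\nabla_{\alpha_j}\mathcal L^{tr}(\alpha^t,\theta^t)\|^2,\\
\delta_t&=\|\nabla_\theta V(z_t)-\nabla_\theta F(z_t)\|.
\end{align*}

\begin{theorem}\label{T2}
Let $K=(\E\mathcal L^{tr}(z_0)+8LG^2c^2)/c$ and $B=3/2+\lambda/(Lv)$. Under Assumption~\ref{A1},
\begin{align}
\Av[D_t^2]&\le\frac{2B^2(K+\rho S'_T/c)}{\sqrt T},\label{inner}\\
\Av\Big[\|h_t\|^2+\frac{D_t^2}{B^2}\Big]&\le\frac{4K}{\sqrt T}+2\Av[\delta_t^2].\label{uncond}
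\end{align}
\end{theorem}

\noindent\textbf{Proof.}
Following \cite{DD}, consider the Moreau envelope
\[
M_t=\min_\beta\big\{\mathcal L^{tr}(\beta,\theta^t)+L\|\beta-\alpha^t\|^2\big\}.
\]
The objective is strongly convex. Let $\beta^t$ be its minimizer and put $e_t=2L(\alpha^t-\beta^t)$. Optimality gives
\[
e_t=\nabla_\alpha F(\beta^t,\theta^t)+\lambda\hat s
\quad\text{for some }\hat s\in\partial\Omega(\beta^t),
\]
so $\|e_t\|\le G$. We compare $e_t$ with
\[
\gamma_t=\nabla_\alpha F(\alpha^t,\theta^t)+\lambda s(\alpha^t).
\]
The two gradients of $F$ differ by at most $\|e_t\|/2$. Monotonicity of $\partial\Omega$ gives $\langle s(\alpha^t)-\hat s,e_t\rangle\ge0$. Hence
\begin{equation}\label{angle}
\langle\gamma_t,e_t\rangle\ge\tfrac12\|e_t\|^2.
\end{equation}
Moreover, $\beta^t_j=\|\beta^t_j\|\hat s_j$ and $\|\hat s_j\|\le1$, so the vector
\[
\|\alpha^t_j\|\big(s_j(\alpha^t)-\hat s_j\big)
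=\alpha^t_j-\beta^t_j+\big(\|\beta^t_j\|-\|\alpha^t_j\|\big)\hat s_j
\]
has norm at most $2\|\alpha^t_j-\beta^t_j\|$. The restriction of $s(\alpha^t)-\hat s$ to $\mathcal J_t$ therefore has norm at most $\|e_t\|/(Lv)$. As $D_t$ is the norm of the restriction of $\gamma_t$, we obtain
\begin{equation}\label{De}
D_t\le B\|e_t\|.
\end{equation}

Next, use $\beta^t$ as a trial point in $M_{t+1}$. With $q_t=\nabla_\theta F(\beta^t,\theta^t)$, smoothness gives
\begin{align*}
M_{t+1}\le M_t&+\langle e_t,\alpha^{t+1}-\alpha^t\rangle\\
&+\langle q_t,\theta^{t+1}-\theta^t\rangle+\tfrac32LG^2\eta^2.
\end{align*}
Replacing $\theta^{t+1}$ by $\theta^t$ in \eqref{u3} shows that $\E_t[\alpha^{t+1}-\alpha^t]$ is within $LG\eta^2$ of $-\eta\gamma_t$. Together with \eqref{mean} and \eqref{angle}, this yields
\[
\E_tM_{t+1}\le M_t-\eta\big(\tfrac12\|e_t\|^2+\langle q_t,h_t\rangle\big)+6LG^2\eta^2.
\]
Since $M_T\ge0$ and $M_0\le\mathcal L^{tr}(z_0)$, summation gives
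\begin{equation}\label{sum}
\Av\big[\tfrac12\|e_t\|^2+\langle q_t,h_t\rangle\big]+2LG^2\eta\le K/\sqrt T.
\end{equation}
Now \eqref{inner} follows from \eqref{De} and $\langle q_t,h_t\rangle\ge-\rho\|h_t\|$.

Finally, \eqref{move} implies $\|q_t-h_t\|\le\frac12\|e_t\|+2LG\eta+\delta_t$. Therefore
\begin{align*}
\langle q_t,h_t\rangle+2LG^2\eta
&\ge\|h_t\|^2-\tfrac12\|e_t\|\|h_t\|-\delta_t\|h_t\|\\
&\ge\tfrac14\|h_t\|^2-\tfrac14\|e_t\|^2-\tfrac12\delta_t^2.
\end{align*}
Inserting this in \eqref{sum} and using \eqref{De} proves \eqref{uncond}. $\blacksquare$

\begin{remark}
Inequality \eqref{uncond} uses only the printed hypotheses. In particular, if all batches are drawn from one common data set, then $\delta_t=0$, and \eqref{goal} holds with no summability condition.
\end{remark}

\section{Examples}

Both examples have $p=d=1$, one training sample, one validation sample, and initial values in $(0,1)$ drawn uniformly. The loss is $\ell(y,\hat y)=\frac12(y-\hat y)^2$. The link is a single neuron with fixed weights and a trainable bias,
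\[
g(u;\theta)=\tanh(u+\theta).
\]
We take $\eta\le10^{-3}$, which holds for any $c$ once $T$ is large.

\subsection{Example A: the summability condition cannot be dropped}

Let $\Psi=1$ for both samples, with training label $2$ and validation label $-2$, and let $0\le\lambda\le10^{-2}$. Put $u=\alpha+\theta$. Both partial derivatives of $F$ equal $a(u)$, and both partial derivatives of $V$ equal $b(u)$, where
\begin{align*}
a(u)&=(\tanh u-2)\sech^2u,\\
b(u)&=(\tanh u+2)\sech^2u.
\end{align*}
Since $\tanh$ and its first two derivatives are bounded by $1$, we have $|a|,|b|\le3$ and $|a'|,|b'|\le4$. Assumption~\ref{A1} thus holds with $\rho=5$ and $L=8$.

Each update moves by at most $4\eta$. Adding \eqref{u2} and \eqref{u3}, we find that $u_t=\alpha^t+\theta^t$ satisfies
\[
u_{t+1}=u_t-\eta\big(2\tanh u_t\,\sech^2u_t+r_t\big),
\]
where $|r_t|\le\lambda+32\eta<0.1$. Note that $\tanh1>0.76$ and $\sech^22>0.07$. For $1\le|u_t|\le2$, the first term in parentheses therefore has the sign of $u_t$ and modulus above $0.1$, so the step points toward zero. Every step is shorter than $1$, and $u_0\in(0,2)$. By induction, $|u_t|\le2$ for all $t$.

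On $[-2,2]$ we have $b>0.07$ and $a<-0.07$. Since $|\bar\alpha^t-\alpha^t|\le8\eta$, every run satisfies
\[
|h_t|\ge0.07-32\eta>0.03\qquad\text{for all }t.
\]
Thus \eqref{goal} fails. Likewise, every subgradient of $\mathcal L^{tr}$ in $\alpha$ at $(\alpha^t,\theta^t)$ has modulus at least $0.06$. The training step keeps raising $\alpha$, the validation step keeps lowering $\theta$, and their effects on the prediction offset each other.

The failure does not depend on our conventions. The argument applies to any common sequence of step sizes bounded by $10^{-3}$. It also applies if \eqref{u2} differentiates through $\bar\alpha^{t+1}(\theta)$, which multiplies that gradient by $1-\eta a'(u_t)$ and adds at most $12\eta$ to $|r_t|$.

Multiplying $\ell$ and $\lambda$ by $\kappa\in(0,1]$ has the same effect on the iterates as replacing $\eta$ by $\kappa\eta$. Then $|h_t|>0.03\kappa$, while $\delta_t\le4\kappa$. Hence the last term of \eqref{uncond} is optimal up to a constant factor.

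\subsection{Example B: groups near zero must be excluded}

Let $\Psi=0$ and $y=0$ for both samples, and let $\lambda>0$. Then $F=V=\frac12\tanh^2\theta$, so Assumption~\ref{A1} holds and $S_T=\delta_t=0$. The sequence $\theta^t$ is positive and decreasing, which gives $S'_T=\E[\theta^0-\theta^T]\le1$. However,
\[
\alpha^{t+1}=\alpha^t-\eta\lambda\operatorname{sign}(\alpha^t),
\]
and almost surely $\alpha^0\notin\eta\lambda\mathbb Z$. Thus $\alpha^t$ never vanishes, and $|\nabla_\alpha\mathcal L^{tr}(\alpha^t,\theta^t)|=\lambda$ for all $t$. This refutes \cite[Theorem~2]{Yuan} even with its summability condition. The proof there applies $\langle x,y\rangle\le\frac12(\|x\|^2+\|y\|^2)$ to a term whose coefficient $L\eta^2-2\eta$ is negative.

\section{Conclusions}

The main convergence bound for GSAMUL follows from one Taylor expansion, once the inner update is estimated by its length alone. The summability condition used in the original proof cannot be deleted for general links. Without it, the rate holds up to the squared discrepancy between training and validation gradients. We have not decided whether the condition can be deleted for fully trained networks under the local bounds of Remark~\ref{local}.

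\end{document}
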